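# ON THE UNIQUE SOLVABILITY OF KRONECKER POWERS AND KRONECKER SUMS OF ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition $\|A^{-1}\|\|B\|<1$ is sufficient, but far from necessary, for the absolute value equation (AVE) $Ax-B|x|=b$ to be uniquely solvable for every $b$. We prove two converses. Let $A$ be nonsingular, and let $\nu$ be the infimum of $\|A^{-1}\|\|B\|$ over all row operations and positive scalings of the unknowns. First, every Kronecker power of the AVE is uniquely solvable if $\nu<1$, and only finitely many are if $\nu>1$. Both behaviours occur at $\nu=1$. In fact, the sign-real spectral radius of $(A^{-1}B)^{\otimes k}$ equals $\nu^k$ up to a factor bounded independently of $k$. Second, for $B=\gamma A+\delta I$ with $|\gamma|\le1$, we find the corresponding threshold for Kronecker sums. We also show that a real matrix is a limit of diagonally stable matrices if and only if all its Kronecker sums have nonnegative principal minors.

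**MSC 2020.** 90C33, 15A60, 15A69, 15B48.

**Keywords.** Absolute value equations, Kronecker product, Sign-real spectral radius, $\mathcal P$-matrix, Diagonal stability.

## 1. INTRODUCTION

Let $A,B\in\mathbb R^{n\times n}$ with $n\ge2$. We call the pair $[A,B]$ *regular* if the absolute value equation (AVE)

$$Ax-B|x|=b \tag{1}$$

has exactly one solution for every $b\in\mathbb R^n$. Extending a result of Mangasarian and Meyer [13] for $B=I$, Achache [1] obtained regularity from the condition $\|A^{-1}\|\|B\|<1$. His argument is that the matrix $(A-B)^{-1}(A+B)$ of the associated linear complementarity problem (LCP) is then positive definite, hence a $\mathcal P$-matrix. Wu and Shen [20] weakened the condition to $\|A^{-1}B\|<1$, and Rohn *et al.* [16] gave the condition $\rho(|A^{-1}B|)<1$. None of these is necessary. Exact criteria are surveyed in [12], but regularity is co-NP-hard to decide [6].

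We ask what the norm condition actually characterizes. Unlike regularity, it always passes to the Kronecker powers

$$A^{\otimes k}x-B^{\otimes k}|x|=b,\qquad b\in\mathbb R^{n^k}. \tag{2}$$

For $k=2$ this is the matrix equation $AXA^T-B|X|B^T=F$. Sufficient conditions for equations with such a structure were studied by Hashemi [9] and by Mollahasani and Beik [14]; see also [12, Section 4.2]. To our knowledge, the converse has not been considered: if (2) is uniquely solvable for every $k$, must a norm condition hold?

The first part of the paper answers this question. Regularity is governed by Rump's sign-real spectral radius $\rho_0(S)$ of $S=A^{-1}B$. Let $\nu(S)$ be the infimum of $\|WSW^{-1}\|$ over positive diagonal $W$. We prove that

$$2^{-\sqrt{2n}}\,\nu(S)^k\le\rho_0(S^{\otimes k})\le\nu(S)^k\quad(k\text{ even}),\qquad\lim_{k\to\infty}\rho_0(S^{\otimes k})^{1/k}=\nu(S).$$

So, up to scaling and the boundary case $\nu(S)=1$, the condition of [1] is the weakest sufficient condition that is preserved by Kronecker products. The best earlier lower bound that we know comes from Rump's inequality $\rho(|S|)\le(3+2\sqrt2)\,n\,\rho_0(S)$ [17]. Applied to $S^{\otimes k}$, it loses a factor of order $n^k$.

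The second part concerns the Kronecker sums

$$A^{\oplus k}x-B^{\oplus k}|x|=b,\qquad A^{\oplus k}=\sum_{i=1}^kI^{\otimes(i-1)}\otimes A\otimes I^{\otimes(k-i)}, \tag{3}$$

which carry a one-dimensional stencil to a $k$-dimensional grid. Both test problems of [1] have the form $B=\gamma A+\delta I$ with $|\gamma|\le1$, and their solvability is checked there by comparing eigenvalues. For all pairs of this form, symmetric or not, we find the interval that must replace the spectrum in that comparison. Apart from a boundary case, it decides whether (3) is uniquely solvable for every $k$.

The closest earlier results come from stability theory. The number $\nu$ is Doyle's upper bound for the structured singular value [7]. It becomes exact when scalar perturbations are replaced by operator-valued or time-varying ones; see Bercovici *et al.* [3] and Shamma [18]. Likewise, Barker *et al.* [2] characterized diagonal stability by testing against all positive semidefinite matrices. Kraaijevanger [11] expressed it through the $\mathcal P$-property of Hadamard products with such matrices. In our results the perturbations remain real scalars, and the matrix is combined only with itself. We take from the work of Blondel and Nesterov [5] on the joint spectral radius the idea of combining Kronecker powers with an invariant semidefinite cone.

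Section 2 treats Kronecker powers and Section 3 treats Kronecker sums. Section 4 gives three exact examples, and Section 5 contains concluding remarks.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\rho$ the spectral radius, $\circ$ the entrywise product and $e$ the vector of ones. Absolute values and the relation $\ge$ are entrywise, while $\succeq$ is the semidefinite order on symmetric matrices. The $i$-th row of a matrix $X$ is $X_i$. The letter $W$ always denotes a diagonal matrix with positive diagonal. A $\mathcal P$-matrix has positive principal minors, and a $\mathcal P_0$-matrix has nonnegative ones. A matrix is positive stable if its eigenvalues have positive real parts.

## 2. THE UNIQUE SOLVABILITY OF KRONECKER POWERS

The condition under study is the following.

**Assumption 1.** *The inverse $A^{-1}$ exists and $\|A^{-1}\|\|B\|<1$.*

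For nonsingular $P$, we call $[PAW^{-1},PBW^{-1}]$ *equivalent* to $[A,B]$. This pair describes the same AVE in the unknown $Wx$.

**Definition 1.** *For a real square matrix $S$, put*

$$\rho_0(S)=\max\{t\ge0:\ |Sx|\ge t|x|\text{ for some real }x\ne0\},$$

$$\nu(S)=\inf_W\|WSW^{-1}\|,\qquad\alpha(S)=\sup_W\min_{\|x\|=1}\langle WSW^{-1}x,x\rangle.$$

*The matrix $S$ is diagonally stable if $\alpha(S)>0$.*

The first quantity is the sign-real spectral radius [17]. The conditions $\nu(S)<t$ and $\alpha(S)>t$ amount to linear matrix inequalities of order $n$ in the unknown $W^2$.

**Theorem 2.** [12, Corollary 3 and Theorem 8] *The pair $[A,B]$ is regular if and only if $A$ is nonsingular and $\rho_0(A^{-1}B)<1$.*

**Lemma 3.** (i) *If $A$ is nonsingular, then $\nu(A^{-1}B)$ is the infimum of $\|\tilde A^{-1}\|\|\tilde B\|$ over the pairs $[\tilde A,\tilde B]$ equivalent to $[A,B]$.*

(ii) *For square matrices $S$ and $T$, we have $\rho_0(S\otimes T)\ge\rho_0(S)\rho_0(T)$ and $\rho_0(S^{\otimes k})\le\nu(S)^k$.*

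*Proof.* (i) We have $\|\tilde A^{-1}\|\|\tilde B\|\ge\|\tilde A^{-1}\tilde B\|=\|WA^{-1}BW^{-1}\|$, with equality for $P=WA^{-1}$.

(ii) For the first inequality, take the Kronecker product of two extremal vectors. If $|S^{\otimes k}x|\ge t|x|$ with $x\ne0$, then $\|W^{\otimes k}S^{\otimes k}x\|\ge t\|W^{\otimes k}x\|$. Hence $t\le\|WSW^{-1}\|^k$ for every $W$. $\square$

**Lemma 4.** *Let $\Phi$ be a linear map of the symmetric $N\times N$ matrices that preserves positive semidefiniteness. Suppose that $\Phi(C)\succeq\theta C$ for some $\theta>0$ and some nonzero $C\succeq0$. Then $\Phi$ has a real eigenvalue $\lambda\ge\theta$.*

*Proof.* By induction $\Phi^l(C)\succeq\theta^lC$ for all $l$, so $\rho(\Phi)\ge\theta$. The spectral radius of a linear map that leaves a proper cone invariant is one of its eigenvalues [4, Chapter 1, Theorem 3.2]. $\square$

### 2.1. A vector-valued relaxation

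We replace the entries of $x$ in the definition of $\rho_0$ by vectors.

**Definition 5.** *A witness of level $t$ and width $r$ for $T\in\mathbb R^{N\times N}$ is a nonzero matrix $X\in\mathbb R^{N\times r}$ such that $\|(TX)_i\|\ge t\|X_i\|$ for all $i$.*

Thus $\rho_0(T)$ is the highest level of a witness of width one. The next lemma is a standard duality statement (compare [2]), combined with the rank reduction of Pataki [15].

**Lemma 6.** *Let $S\in\mathbb R^{n\times n}$.*

(i) *The highest level of a witness for $S$ is $\nu(S)$, and it is attained with width $r\le\sqrt{2n}$.*

(ii) *The number $\alpha(S)$ is the least $a$ for which some nonzero matrix $X$ satisfies $\langle(SX)_i,X_i\rangle\le a\|X_i\|^2$ for all $i$.*

*Proof.* (i) A witness of level $t$ satisfies $\|WSX\|_F\ge t\|WX\|_F$ in the Frobenius norm, for every $W$. Hence $t\le\nu:=\nu(S)$.

Let $\mathcal C=\{C\succeq0:\operatorname{tr}C=1\}$, and let $h(C)\in\mathbb R^n$ be the diagonal of $SCS^T-\nu^2C$. Suppose that the compact convex set $h(\mathcal C)$ misses the nonnegative orthant. Strict separation gives $w\ge0$ with $\langle w,h(C)\rangle<0$ on $\mathcal C$. By compactness we may perturb $w$ so that all its entries are positive. Taking $W=\operatorname{diag}(w)^{1/2}$ and $C=xx^T$, we get $\|WSx\|<\nu\|Wx\|$ for all unit $x$. This contradicts the definition of $\nu$.

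Now choose $C\in\mathcal C$ of least rank $r$ subject to $h(C)\ge0$, and write $C=XX^T$ with $X\in\mathbb R^{n\times r}$. Then $X$ is a witness of level $\nu$. If $r(r+1)/2>n+1$, there is a symmetric $E\ne0$ with $h(XEX^T)=0$ and $\operatorname{tr}(XEX^T)=0$. After multiplication by a real number, the largest eigenvalue of $E$ is $1$. Then $X(I-E)X^T$ contradicts the minimality of $r$. So $r^2+r\le2n+2$, which gives $r\le\sqrt{2n}$.

(ii) Multiplying the $i$-th inequality by $W_{ii}^2$ and summing shows that $\alpha(S)\le a$. For attainment, repeat the separation argument with $h(C)$ the diagonal of $\alpha(S)C-SC$. If no $C\in\mathcal C$ had $h(C)\ge0$, some $W$ would satisfy $\langle WSx,Wx\rangle>\alpha(S)\|Wx\|^2$ for all $x\ne0$. This is impossible. $\square$

If $X$ is a witness for $S$, then $X^{\otimes j}$ is a witness for $S^{\otimes j}$, but its width is exponential in $j$. We give two ways to reduce the width. The first uses the classical generators of a Clifford algebra and loses nothing in the level.

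**Lemma 7.** *If $S$ has a witness of level $t$ and width $r$, then for every $j\ge1$ the matrix $S^{\otimes j}$ has a witness of level $t^j$ and width $2^r$.*

*Proof.* For $1\le a\le r$, put

$$\Gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-a)}.$$

These symmetric matrices of order $2^r$ anticommute and have square $I$. Hence $\Gamma(u)=\sum_au_a\Gamma_a$ satisfies $\Gamma(u)\Gamma(u)^T=\|u\|^2I$.

Let $X$ be the given witness, let $Y=SX$, and fix a unit row vector $w$ of length $2^r$. Define $\hat X$ by

$$\hat X_{(i_1,\dots,i_j)}=w\,\Gamma(X_{i_1})\cdots\Gamma(X_{i_j}).$$

By multilinearity, the corresponding row of $S^{\otimes j}\hat X$ is $w\,\Gamma(Y_{i_1})\cdots\Gamma(Y_{i_j})$. The two rows have norms $\prod_l\|X_{i_l}\|$ and $\prod_l\|Y_{i_l}\|$. So $\hat X$ is nonzero and has level $t^j$. $\square$

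The second is a random projection in the manner of Johnson and Lindenstrauss [10].

**Lemma 8.** *If $T\in\mathbb R^{N\times N}$, $N\ge2$, has a witness of level $t>0$, then it has one of level $t/4$ and width $m=\lceil\log_2N\rceil$.*

*Proof.* Let the given witness $X$ have width $r$. Let $G$ be an $r\times m$ matrix with independent standard Gaussian columns $g_1,\dots,g_m$. For unit row vectors $u,v$, put $H=\frac{15}{32}u^Tu-\frac{15}2v^Tv$. Then $I-H$ is positive definite and

$$\det(I-H)=\tfrac{17}{32}\cdot\tfrac{17}2+\tfrac{15}{32}\cdot\tfrac{15}2\langle u,v\rangle^2\ge\left(\tfrac{17}8\right)^2.$$

The event $\|vG\|\le\frac14\|uG\|$ is the event $\sum_lg_l^THg_l\ge0$. Its probability is at most

$$\mathbb E\exp\Big(\tfrac12\sum_lg_l^THg_l\Big)=\det(I-H)^{-m/2}\le\left(\tfrac8{17}\right)^m<\tfrac1N.$$

For each $i$ with $X_i\ne0$, apply this to the directions $u$ of $X_i$ and $v$ of $(TX)_i$. With positive probability none of these events occurs, and $XG\ne0$ almost surely. For such a $G$, the matrix $XG$ is the required witness. $\square$

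### 2.2. Return to real vectors

The main step turns a witness for $T$ into a witness of width one for $T\otimes T$. The loss depends only on the width, and not on the order of $T$.

**Proposition 9.** *Let $X$ be a witness of level $t>0$ and width $r$ for $T$, and let $C=XX^T$. There is a matrix $K\succeq0$ with entries in $[-1,1]$ such that*

$$K\circ(TCT^T)\succeq\frac{t^2}r\,C. \tag{4}$$

*Moreover, $\rho_0(T\otimes T)\ge t^2/r$.*

*Proof.* Put $Y=TX$. If $X_i\ne0$, then $Y_i\ne0$, and we set

$$u_i=\frac{Y_i}{\|Y_i\|},\qquad z_i=\frac t{\|Y_i\|}\,X_i\otimes u_i.$$

If $X_i=0$, we set $z_i=0$ and let $u_i$ be any unit row vector. Since $\|z_i\|\le1$, the Gram matrix $K_{ij}=\langle z_i,z_j\rangle$ has entries in $[-1,1]$. For all $i,j$,

$$\Big(K\circ(TCT^T)-\frac{t^2}rC\Big)_{ij}=t^2\,C_{ij}\Big(\langle u_i,u_j\rangle^2-\frac1r\Big).$$

The last factor is the trace inner product of $u_i^Tu_i-I/r$ and $u_j^Tu_j-I/r$, as in the proof of the Welch bound [19]. The right-hand side is therefore an entrywise product of two Gram matrices, and (4) follows from the Schur product theorem.

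By the same theorem, the map $Z\mapsto K\circ(TZT^T)$ preserves positive semidefiniteness. Lemma 4 gives a real matrix $Z\ne0$ and a number $\lambda\ge t^2/r$ with $K\circ(TZT^T)=\lambda Z$. Hence $|TZT^T|\ge\lambda|Z|$. For $z=\operatorname{vec}Z$, this reads $|(T\otimes T)z|\ge\lambda|z|$. $\square$

We can now prove the main results of this section.

**Theorem 10.** *Let $S\in\mathbb R^{n\times n}$. For every even $k\ge2$,*

$$\frac{\nu(S)^k}{\min\{2^{\sqrt{2n}},\ 16\lceil\frac k2\log_2n\rceil\}}\le\rho_0(S^{\otimes k})\le\nu(S)^k. \tag{5}$$

*There is also a constant $c(S)>0$ such that $\rho_0(S^{\otimes k})\ge c(S)\,\nu(S)^k$ for all $k\ge1$. In particular, $\rho_0(S^{\otimes k})^{1/k}\to\nu(S)$.*

*Proof.* The upper bound is in Lemma 3, so we may assume that $\nu=\nu(S)>0$. Let $k=2j$ and $T=S^{\otimes j}$. By Lemmas 6 and 7, $T$ has a witness of level $\nu^j$ and width at most $2^{\sqrt{2n}}$. By Lemma 8, it also has one of level $\nu^j/4$ and width $\lceil j\log_2n\rceil$. Applying Proposition 9 to each of them gives (5).

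For odd $k$ we have $\rho_0(S^{\otimes k})\ge\rho_0(S)\rho_0(S^{\otimes(k-1)})$, so it remains to show that $\rho_0(S)>0$. Take a witness $X$ of level $\nu$ for $S$, and a vector $g$ that is orthogonal to no nonzero row of $X$ or of $SX$. Then $x=Xg\ne0$, and $x_i\ne0$ implies $(Sx)_i\ne0$. Hence $\rho_0(S)>0$. $\square$

**Theorem 11.** *Let $A$ be nonsingular and $\nu=\nu(A^{-1}B)$. If $\nu<1$, then $[A^{\otimes k},B^{\otimes k}]$ is regular for every $k$. If $\nu>1$, it is regular for only finitely many $k$. Moreover, the following statements are equivalent:*

(a) *some pair equivalent to $[A,B]$ satisfies Assumption 1;*

(b) *for some $t>1$, the pair $[A^{\otimes k},(tB)^{\otimes k}]$ is regular for every $k$;*

(c) *the pair $[A^{\otimes k},2^{\sqrt{2n}}B^{\otimes k}]$ is regular for at least one even $k\ge2$.*

*Proof.* With $S=A^{-1}B$ we have $(A^{\otimes k})^{-1}B^{\otimes k}=S^{\otimes k}$. The first two assertions therefore follow from Theorem 2, Lemma 3 and Theorem 10.

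By Lemma 3, (a) means that $\nu<1$. In that case we obtain (b) by choosing $t>1$ with $t\nu<1$, and (c) by choosing an even $k$ with $2^{\sqrt{2n}}\nu^k<1$. Conversely, (b) forces $t\nu\le1$, and (c) gives $\nu^k\le2^{\sqrt{2n}}\rho_0(S^{\otimes k})<1$. $\square$

In particular, every class of regular pairs that is closed under Kronecker products is contained in $\{\nu(A^{-1}B)\le1\}$. The class $\{\nu(A^{-1}B)<1\}$ is itself closed under these products.

The case $k=2$ of (5), together with Theorem 2, gives the following result.

**Corollary 12.** *Let $A$ be nonsingular. The equation $AXA^T-B|X|B^T=F$ is uniquely solvable for every $F\in\mathbb R^{n\times n}$ if $\nu(A^{-1}B)<1$, and only if $\nu(A^{-1}B)<4\sqrt{\lceil\log_2n\rceil}$.*

For the AVE (1) itself, regularity allows $\nu(A^{-1}B)$ to be of order $n$; see Problem 17.

## 3. THE UNIQUE SOLVABILITY OF KRONECKER SUMS

We turn to the AVE (3), for the following pairs.

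**Assumption 2.** *There are real numbers $\gamma,\delta$ with $|\gamma|\le1$ such that $B=\gamma A+\delta I$.*

The test problems of [1] have $(\gamma,\delta)=(1,-5)$ and $(\gamma,\delta)=(0,1)$. Every LCP is also covered, since the pair $[M+I,M-I]$ has the LCP matrix $M$.

Define the interval

$$J(A)=[\alpha(A),\,-\alpha(-A)].$$

It contains the diagonal entries and the real eigenvalues of $A$. For symmetric $A$, the choice $W=I$ then shows that $J(A)=[\lambda_{\min}(A),\lambda_{\max}(A)]$.

The first lemma says that a positive stable matrix with $\alpha<0$ has Kronecker sums which a very small diagonal perturbation makes singular.

**Lemma 13.** *Let $M\in\mathbb R^{n\times n}$ be positive stable with $\alpha(M)<0$, and let $\eta>0$. For all large $j$ there is a real $v\ne0$ with $|M^{\oplus2j}v|\le\eta|v|$.*

*Proof.* Take $X\ne0$ from Lemma 6(ii) with $a=\alpha(M)$. If $X_i\ne0$, the function $t\mapsto\langle(e^{-tM}X)_i,X_i\rangle$ has value $\|X_i\|^2$ and a positive derivative at $t=0$. So there are $\tau>0$ and $q>1$ such that

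$$\langle(e^{-tM}X)_i,X_i\rangle\ge q\|X_i\|^2\qquad(\tau\le t\le2\tau,\ 1\le i\le n). \tag{6}$$

Put $L=M^{\oplus j}$, so that $e^{-tL}=(e^{-tM})^{\otimes j}$, and define

$$T=\frac1\tau\int_\tau^{2\tau}e^{-tL}\,dt,\qquad\hat X=X^{\otimes j}.$$

Multiplying $j$ of the inequalities (6) and averaging over $t$ gives $\langle(T\hat X)_{\mathbf i},\hat X_{\mathbf i}\rangle\ge q^j\|\hat X_{\mathbf i}\|^2$ for every multi-index $\mathbf i$. Thus $\hat X$ is a witness of level $q^j$ for $T$. By Lemma 8 and Proposition 9, there are a nonzero $C\succeq0$ and a matrix $K\succeq0$ with entries in $[-1,1]$ such that

$$K\circ(TCT^T)\succeq\theta_jC,\qquad\theta_j=\frac{q^{2j}}{16\lceil j\log_2n\rceil}.$$

Since $L$ is positive stable, we may define

$$R(Z)=\int_0^\infty e^{-tL}Ze^{-tL^T}dt.$$

This map preserves positive semidefiniteness and satisfies $LR(Z)+R(Z)L^T=Z$. For every vector $y$, the Cauchy–Schwarz inequality gives

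$$y^TR(C)y\ge\int_\tau^{2\tau}\|C^{1/2}e^{-tL^T}y\|^2dt\ge\tau\|C^{1/2}T^Ty\|^2.$$

Hence $R(C)\succeq\tau\,TCT^T$, and so $K\circ R(C)\succeq\tau\theta_jC$.

By Lemma 4, there are $Z\ne0$ and $\lambda\ge\tau\theta_j$ with $K\circ R(Z)=\lambda Z$. The matrix $V=R(Z)$ is nonzero and

$$LV+VL^T=Z=\lambda^{-1}K\circ V.$$

For $v=\operatorname{vec}V$ we obtain $|M^{\oplus2j}v|\le(\tau\theta_j)^{-1}|v|$. Since $\theta_j\to\infty$, the lemma follows. $\square$

**Proposition 14.** *Let $A\in\mathbb R^{n\times n}$, $s\in J(A)$ and $\varepsilon>0$. For all large $k$ there are a real $z\ne0$ and a diagonal matrix $\Lambda$ with diagonal entries in $[s-\varepsilon,s+\varepsilon]$ such that $A^{\oplus k}z=k\Lambda z$.*

*Proof.* Replacing $A$ by $A-sI$, we may assume that $s=0$. Then $\alpha(A)\le0$ and $\alpha(-A)\le0$, and we must find $z\ne0$ with $|A^{\oplus k}z|\le\varepsilon k|z|$. Put $a=\varepsilon/3$. We first find one integer $p\ge1$ and one real $v\ne0$ with

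$$|A^{\oplus p}v|\le2ap\,|v|. \tag{7}$$

Let $\ell$ and $u$ be the least and greatest real parts of the eigenvalues of $A$.

If $\ell>a$, then $M=A-aI$ is positive stable and $\alpha(M)\le-a$. Lemma 13 with $\eta=a$ gives $p$ and $v$ with $|A^{\oplus p}v-pav|\le a|v|$, which implies (7). If $u<-a$, the same argument applies to $-A$.

Otherwise $[\ell,u]$ meets $[-a,a]$. Choose integers $p_1,p_2\ge0$, not both zero, with $|p_1\ell+p_2u|\le2a(p_1+p_2)$. The numbers $2\ell$ and $2u$ are eigenvalues of $A^{\oplus2}$, since they have the form $\lambda+\bar\lambda$. So $2(p_1\ell+p_2u)$ is a real eigenvalue of $A^{\oplus p}$ for $p=2(p_1+p_2)$. A real eigenvector satisfies (7).

Finally, write $k=lp+h$ with $0\le h<p$, and take $z=v^{\otimes l}\otimes e^{\otimes h}$. Since $|Ae|\le\|Ae\|\,e$, we get

$$|A^{\oplus k}z|\le(2apl+h\|Ae\|)\,|z|\le(2ak+p\|Ae\|)\,|z|.$$

For large $k$, the last coefficient is at most $3ak=\varepsilon k$. $\square$

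**Theorem 15.** *Let $[A,B]$ satisfy Assumption 2.*

(i) *If $|\gamma s+\delta|<|s|$ for all $s\in J(A)$, then for every $k$ the pair $[A^{\oplus k},B^{\oplus k}]$ is equivalent to one satisfying Assumption 1. In particular, it is regular.*

(ii) *If $|\gamma s+\delta|>|s|$ for some $s\in J(A)$, then $[A^{\oplus k},B^{\oplus k}]$ is regular for only finitely many $k$.*

*Proof.* (i) The function $\psi(s)=s^2-(\gamma s+\delta)^2$ is convex, positive on $J(A)$, and satisfies $\psi(0)\le0$. Hence $0\notin J(A)$. Replacing $(A,\gamma)$ by $(-A,-\gamma)$ if necessary, we may assume that $\alpha(A)>0$. Choose $s_0\in(0,\alpha(A))$ with $\psi(s_0)>0$. By convexity, $\psi>0$ on $[s_0,\infty)$.

Choose $W$ such that $\langle WAW^{-1}x,x\rangle\ge s_0\|x\|^2$ for all $x$, and put

$$A_k=\tfrac1k(WAW^{-1})^{\oplus k},\qquad B_k=\gamma A_k+\delta I.$$

The pair $[A_k,B_k]$ is equivalent to $[A^{\oplus k},B^{\oplus k}]$. For a unit vector $z$ we have $s:=\langle A_kz,z\rangle\ge s_0$ and $\|A_kz\|\ge s$. Therefore

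$$\|A_kz\|^2-\|B_kz\|^2=(1-\gamma^2)\|A_kz\|^2-2\gamma\delta s-\delta^2\ge\psi(s)>0.$$

So $A_k$ is nonsingular and $\|B_kA_k^{-1}\|<1$. The two matrices commute, so $\|A_k^{-1}B_k\|<1$. Lemma 3 and Theorem 2 now give (i).

(ii) Choose $\varepsilon>0$ such that $\psi<0$ on $[s-\varepsilon,s+\varepsilon]$. For large $k$, take $z$ and $\Lambda$ from Proposition 14. Then $B^{\oplus k}z=k(\gamma\Lambda+\delta I)z$, so $|B^{\oplus k}z|\ge|A^{\oplus k}z|$.

If $A^{\oplus k}$ is singular, the pair is not regular. Otherwise $x=A^{\oplus k}z\ne0$, and commutativity gives

$$|(A^{\oplus k})^{-1}B^{\oplus k}x|=|B^{\oplus k}z|\ge|x|.$$

By Theorem 2, the pair is not regular. $\square$

The proof of regularity in [1] uses the fact that positive definite matrices are $\mathcal P$-matrices. That step has the following converse.

**Corollary 16.** *For $M\in\mathbb R^{n\times n}$, the following statements are equivalent:*

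(a) *$M^{\oplus k}$ is a $\mathcal P_0$-matrix for every $k$;*

(b) *$\alpha(M)\ge0$;*

(c) *$M$ is a limit of diagonally stable matrices.*

*If they fail, then $M^{\oplus k}$ has a negative principal minor for all large $k$.*

*Proof.* If (b) holds, then $M+\varepsilon I$ is diagonally stable for every $\varepsilon>0$, which gives (c).

The Kronecker sums of a diagonally stable matrix are diagonally similar to matrices with positive definite symmetric part. They are therefore $\mathcal P$-matrices. Passing to the limit shows that (c) implies (a).

Suppose that $\alpha(M)<0$, and apply Proposition 14 with $s=\alpha(M)$ and $\varepsilon=|s|/2$. For every large $k$, we obtain a positive diagonal matrix $D$ such that $M^{\oplus k}+D$ is singular. If $M^{\oplus k}$ were a $\mathcal P_0$-matrix, expansion in principal minors would give $\det(M^{\oplus k}+D)\ge\det D>0$. This proves the last assertion, and shows that (a) implies (b). $\square$

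## 4. EXAMPLES

The two test problems of [1] have symmetric $A$, with $J(A)\subset(8,12)$ and $J(A)\subset(80,120)$ respectively. By Theorem 15(i), they remain uniquely solvable in every dimension. The next three problems show what can happen without symmetry.

**Problem 17.** *Regularity can be lost at the square.* Let $S_{ij}=\operatorname{sign}(j-i)$, a matrix used by Rump [17]. We recall why $\rho_0(S)\le1$. Suppose that $|Sx|\ge t|x|$ with $t>1$ and $x\ne0$, and put

$$p_i=\sum_{j>i}x_j-\sum_{j\le i}x_j\qquad(0\le i\le n).$$

Then $p_{i-1}=(Sx)_i+x_i$ and $p_i=(Sx)_i-x_i$. So $p_{i-1}p_i>0$ if $x_i\ne0$, and $p_{i-1}=p_i$ otherwise. All the $p_i$ thus have the same nonzero sign, which contradicts $p_n=-p_0$.

For each $\omega$ with $\omega^n=-1$, the vector $(\omega^i)_{i=1}^n$ is an eigenvector of $S$ with eigenvalue $(1+\omega)/(1-\omega)$. Since $S$ is normal, $\nu(S)=\rho(S)=\cot\frac\pi{2n}$. Moreover, $\cot^2\frac\pi{2n}$ is a real eigenvalue of $S\otimes S$. Hence, for $n\ge3$ and $\tan\frac\pi{2n}\le c<1$, the pair $[I,cS]$ is regular but its Kronecker square is not.

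**Problem 18.** *No fixed number of powers suffices, even for $n=9$.* Let $u_1,u_2,u_3$ be unit row vectors in the plane with sum zero. Define $X,Y\in\mathbb R^{9\times2}$ by $X_{(a,b)}=u_a$ and $Y_{(a,b)}=u_b$, and put $S=\frac29YX^T$. Since $X^TX=Y^TY=\frac92I$, the matrix $S$ is a partial isometry with $SX=Y$. Lemma 6 gives $\nu(S)=1$.

Suppose that $|S^{\otimes k}x|\ge|x|$. As $S^{\otimes k}$ is a partial isometry, equality holds and $x$ lies in the range of $X^{\otimes k}$. Write $x=X^{\otimes k}g$, and view $g$ as a $k$-linear form on the plane. The equality $|X^{\otimes k}g|=|Y^{\otimes k}g|$ says that

$$|g(u_{a_1},\dots,u_{a_k})|=|g(u_{b_1},\dots,u_{b_k})|$$

for all choices of the indices. The three values obtained by varying $a_1$ have the same modulus and sum to zero, so they vanish. Thus $x=0$.

Consequently $\rho_0(S^{\otimes k})<1=\nu(S)^k$ for every $k$, and the limit in Theorem 10 need not be attained. For any $k_0$ there is a $c>1$ such that the first $k_0$ Kronecker powers of $[I,cS]$ are regular. By Theorem 11, all sufficiently high powers are not.

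This also shows that both behaviours occur on the boundary $\nu=1$: every power of $[I,S]$ is regular, and no power of $[I,I]$ is.

**Problem 19.** *The spectrum cannot replace $J(A)$ in Theorem 15.* Take

$$M=\begin{pmatrix}1&3&0\\0&1&3\\36&0&12\end{pmatrix},\qquad A=M+I,\qquad B=M-I.$$

The matrix $M$ is a $\mathcal P$-matrix, so $[A,B]$ is regular. It is also positive stable by the Routh–Hurwitz test, since

$$\det(\lambda I+M)=\lambda^3+14\lambda^2+25\lambda+336,\qquad14\cdot25>336.$$

Hence, for every $k$, each eigenvalue of $B^{\oplus k}$ has smaller modulus than the corresponding eigenvalue of $A^{\oplus k}$.

Let $X$ have the rows $u_1,u_2,u_3$ of Problem 18. The numbers $\langle(MX)_i,X_i\rangle$ are $-\frac12,-\frac12,-6$, so $\alpha(M)\le-\frac12$ by Lemma 6. The point $s=\alpha(A)\le\frac12$ of $J(A)$ satisfies $|s-2|>|s|$. By Theorem 15(ii), the pair $[A^{\oplus k},B^{\oplus k}]$ fails to be regular for all large $k$.

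## 5. CONCLUDING REMARKS

After scaling, Assumption 1 is equivalent to unique solvability of all Kronecker powers with some margin in $B$. Under Assumption 2, a similar threshold governs Kronecker sums. Both thresholds are described by linear matrix inequalities of order $n$, although the equations have $n^k$ unknowns.

There is a consequence for the generalized Newton method. Its iterates for equivalent pairs differ only by the scaling of the unknowns, and it converges globally and finitely when $\|A^{-1}B\|<1/3$ [8]. Hence, if $\nu(A^{-1}B)\ne1$ and $k$ is large, the method solves (2) from every starting point whenever the pair $[A^{\otimes k},B^{\otimes k}]$ is regular. The gap between the solvability and convergence conditions of [1] thus disappears for high powers.

We have not classified the boundary cases of Theorems 11 and 15, and we have not treated Kronecker sums without Assumption 2. We also do not know whether the denominator in (5) can be replaced by an absolute constant.
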